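\documentclass[a4paper,oneside,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\kk}{\mathsf{k}}
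\newcommand{\ee}{\mathsf{e}}
\newcommand{\tr}{\operatorname{tr}}

\title{An axiomatic characterization of asymmetric risk-sensitive criteria and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract}. We consider criteria defined on the bounded functionals of finitely many independent copies of a $d$-dimensional Brownian motion on $[0,T]$. We find all those that are monotone, constant preserving, additive over disjoint sets of copies, invariant under adapted rotations of the copies, and continuous with respect to exponential moments. Convexity, time consistency and law invariance are not assumed. These criteria are exactly the expected initial values of backward stochastic differential equations (BSDEs) with generator $\tr\{z^{\intercal}\Gamma(t)z\}$, where $\Gamma$ is a bounded symmetric matrix process adapted to an auxiliary filtration independent of the risks. If $\Gamma$ does not vanish, its adapted distribution is unique. Such a criterion is filtration consistent if and only if $\Gamma$ is deterministic. Stationarity and risk aversion then leave only the asymmetric risk-sensitive criteria of Hu, Ji, Xu and Xue, with a constant matrix $\Gamma\geq0$. The proof rests on a non-anticipating coupling of large samples. This coupling also shows that the criteria characterize dominance of large samples under adapted rotations, up to a sublinear shift and a superexponentially small probability.

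\textbf{Key words}. asymmetric risk-sensitive criterion; quadratic BSDE; monotone additive statistic; adapted coupling; stochastic dominance

\textbf{AMS subject classifications.} 60H10, 91G70, 60E15, 93E20

\section{Introduction}

Since the work of Jacobson \cite{Jacobson} and Whittle \cite{Whittle}, risk-sensitive control has evaluated a random cost $\xi$ by
\begin{equation}\label{entropic}
\cE_{\gamma}[\xi]:=\frac{1}{2\gamma}\log\E\big[e^{2\gamma\xi}\big],\qquad \cE_{0}[\xi]:=\E[\xi],
\end{equation}
where $2\gamma$ is the usual risk-sensitive parameter. This choice has an axiomatic basis. Improving on Goovaerts, Kaas, Laeven and Tang \cite{GKLT}, Mu, Pomatto, Strack and Tamuz \cite{MPST} considered law invariant criteria on bounded random variables that are monotone, preserve constants and are additive for independent risks. They proved that each is a unique average of the criteria $\cE_\gamma$, $\gamma\in[-\infty,\infty]$. Kupper and Schachermayer \cite{KS} obtained (\ref{entropic}) from law invariance and time consistency.

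Law invariance forces the decision maker to have the same attitude toward every source of risk. To remove this restriction, Hu, Ji, Xu and Xue \cite{HJXX}, building on \cite{EH,LQ}, regard the components of a Brownian motion $W$ as risk sources and evaluate $\xi$ by the initial value of
\begin{equation}\label{source}
dY(t)=-Z^{\intercal}(t)\Gamma Z(t)\,dt+Z^{\intercal}(t)\,dW(t),\qquad Y(T)=\xi ,
\end{equation}
with a positive definite matrix $\Gamma$. For $\Gamma=\gamma\mathrm{I}$ this is (\ref{entropic}). For other $\Gamma$ the exponential transformation does not linearize the equation. They support their criterion by a mean-variance expansion, for which they introduce axioms on variance decompositions, and they solve control problems with it. Many generators, however, share one quadratic approximation at $z=0$, and a criterion need not come from a BSDE at all. We therefore ask which criteria remain when monotonicity and additivity are kept, while the value of a risk may depend on its sources and on when it is revealed.

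The existing characterizations do not answer this question. The representation theorems for nonlinear expectations and dynamic risk measures \cite{CHMP,DPR,FLRZ,HMPY} assume time consistency together with domination or convexity. Bensaid, Dumitrescu, Matoussi and Sabbagh \cite{BDMS} start from a BSDE and determine when it is law invariant. Beiglb\"ock, Pesenti and Sylvestre \cite{BPS} weaken law invariance to adapted law invariance, for time-consistent risk measures in discrete time. The results on additive criteria and on dominance in large samples \cite{AN,Fritz,MPST,Whitmeyer} are static, and their building blocks are of the form (\ref{entropic}). They compare large samples by rearranging outcomes. Such rearrangements anticipate the future and mix the sources, so they cannot be used here.

The paper makes three contributions, all for bounded risks on a finite horizon. First, we prove a representation theorem (Theorem \ref{thm-rep}). We work with independent copies $W^1,W^2,\dots$ of $W$, so that risks can be repeated. Law invariance is replaced by invariance under adapted rotations, which recombine the copies without mixing the sources or changing the clock. We also require continuity with respect to exponential moments. Every monotone, constant preserving, additive criterion is then $\E[Y(0)]$, where
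\[
dY(t)=-\sum_k (Z^k)^{\intercal}(t)\Gamma(t)Z^k(t)\,dt+\sum_k (Z^k)^{\intercal}(t)\,dW^k(t)+dM(t),\qquad Y(T)=\xi .
\]
Here $\Gamma$ is a bounded symmetric matrix process, adapted to an auxiliary filtration independent of the copies, and $M$ is orthogonal to the copies. Conversely, every such equation defines a criterion with these properties. Thus the axioms, which concern a single real-valued functional, produce both the BSDE and its quadratic generator. The decision maker acts as if she learned her sensitivity matrix over time and were neutral toward this learning.

Second, we prove that the representation is unique when $\Gamma$ does not vanish (Theorem \ref{thm-unique}). The criterion then determines the law of $\Gamma$ and also the way information about $\Gamma$ arrives. In particular the direct analogue of \cite{MPST} is false: even for $d=1$, averages of criteria with deterministic $\Gamma$ do not exhaust the class.

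Finally, we give two applications. Within our class, filtration consistency, stationarity and risk aversion characterize (\ref{source}) with a constant $\Gamma\geq0$ (Corollary \ref{cor-source}). Moreover, all criteria of the class rank $\xi$ below $\eta$ if and only if, after a suitable adapted rotation, $n$ repetitions of $\xi$ exceed $n$ repetitions of $\eta$ by $\varepsilon n$ only with superexponentially small probability (Theorem \ref{thm-dom}).

The main step is the coupling in Proposition \ref{prop-coupling}. At each time we select the criterion for which the comparison of the two samples is currently least favorable, and we rotate the noise so that the volatilities seen by this criterion agree. The selection follows the idea of Blackwell's approachability theorem \cite{Blackwell}, and we regularize it in a Sobolev norm, as is done in mean field control \cite{DDJ}. The mismatch of the volatilities is absorbed by a fixed number of extra copies, which play the role of the catalysts in \cite{AN,Fritz,MPST}.

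Section 2 fixes the notation and introduces the criteria with random sensitivity. Section 3 states the axioms and proves the representation and its uniqueness. Section 4 contains the applications.

\section{Asymmetric risk-sensitive criteria with random sensitivity}

Fix $T>0$ and $d\geq1$. Let $(\Omega,\cF,\PP)$ carry independent $d$-dimensional standard Brownian motions $W^1,W^2,\dots$ on $[0,T]$, called copies, with augmented filtration $\mathbb{F}=\{\cF_t\}$. Their $i$th components form the $i$th risk source. We regard $W^{[n]}=(W^1,\dots,W^n)$ as an $\R^{d\times n}$-valued process. Let $\cX_n$ be the space of bounded measurable functionals of $W^{[n]}$. The elements of $\cX=\bigcup_n\cX_n$ are called risks. For a functional $\xi$ of $W^{[r]}$ we write
\[
S_n\xi:=\sum_{k=1}^{n}\xi\big(W^{(k-1)r+1},\dots,W^{kr}\big).
\]
We say that $\xi_k\to\xi$ in exponential moments if $\E[e^{\lambda|\xi_k-\xi|}]\to1$ for every $\lambda>0$. This holds for uniformly bounded sequences that converge in probability.

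For matrices, $\langle A,B\rangle=\tr\{AB^{\intercal}\}$ and $|A|^2=\langle A,A\rangle$. For $\alpha,\beta\geq0$, let $\Sym(\alpha,\beta)$ be the set of symmetric $d\times d$ matrices $G$ with $-\alpha\mathrm{I}\leq G\leq\beta\mathrm{I}$. For $z\in\R^{d\times n}$ put
\[
g(G,z):=\langle z,Gz\rangle=\tr\{Gzz^{\intercal}\}.
\]
This function is additive over the columns of $z$, and $g(G,zO)=g(G,z)$ for orthogonal $O$.

\begin{definition}
Let $O(\cdot)$ be a process of orthogonal $n\times n$ matrices, predictable in the filtration of $W^{[n]}$. The associated adapted rotation $\Theta$ replaces $W^{[n]}$ by $\int_0^{\cdot}dW^{[n]}(t)\,O(t)$ and keeps the other copies. We write $\xi\circ\Theta$ for the functional $\xi$ evaluated at the new copies.
\end{definition}

By L\'evy's theorem the new copies are again independent $\mathbb{F}$-Brownian motions. Permutations of finitely many copies are adapted rotations.

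\begin{definition}
A sensitivity consists of a filtered probability space $(\Omega',\cG,\mathbb{G}=\{\cG_t\},\PP')$ satisfying the usual conditions and a progressively measurable process $\Gamma$ on it with values in $\Sym(K,K)$ for some $K>0$. The $\sigma$-field $\cG_0$ need not be trivial.
\end{definition}

Given a sensitivity, we work on the product of the two spaces, where we still write $\PP$ and $\E$. Let $\{\cH_t\}$ be the usual augmentation of the product filtration and $\E_t=\E[\,\cdot\mid\cH_t]$. For $\xi\in\cX_n$ consider
\begin{equation}\label{bsde}
dY(t)=-g(\Gamma(t),Z(t))\,dt+\langle Z(t),dW^{[n]}(t)\rangle+dM(t),\qquad Y(T)=\xi .
\end{equation}
In a solution, $Y$ is bounded, adapted and c\`adl\`ag, $Z$ is predictable with $\int_0^T|Z|^2dt<\infty$, and $M$ is a local martingale with $M(0)=0$ whose covariation with every copy is zero. We may increase $n$ by adding zero columns to $Z$. Put $\|Z\|_*^2=\sup_\tau\|\E_\tau\int_\tau^T|Z|^2dt\|_\infty$, the supremum being over stopping times.

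We use the following fact \cite[Theorems 2.3 and 3.1]{Kazamaki}. If $\|a\|_*<\infty$, the stochastic exponential of $\int\langle a,dW^{[n]}\rangle$ is the density of a probability measure, and its $L^p$ norm is at most $C$, where $p>1$ and $C$ depend only on a bound for $\|a\|_*$. We call it the measure with drift $a$. It agrees with $\PP$ on $\cH_0$ and has the same local martingales orthogonal to the copies.

\begin{lemma}\label{lem-wellposed}
For every $\xi\in\cX$, equation (\ref{bsde}) has a unique solution, and $\|Z\|_*$ is bounded in terms of $K$ and $\|\xi\|_\infty$.
\end{lemma}

\begin{proof}
If $|Y|\leq c$, It\^o's formula for $e^{4KY}$ gives $\|Z\|_*^2\leq e^{8Kc}/(4K^2)$, because the second order and jump terms of $M$ are nonnegative. The difference of two solutions, with possibly different terminal values, is therefore a bounded martingale under the measure with drift $\Gamma(Z+Z')$. This gives uniqueness, strict comparison and $|Y|\leq\|\xi\|_\infty$.

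For existence we follow Tevzadze \cite{Tevzadze}, in the filtration generated by $W^{[n]}$ and $\mathbb{G}$. Let $Z^0$ and $\Lambda(z,z')$ be the integrands with respect to $W^{[n]}$ in the Kunita--Watanabe decompositions of $\xi$ and of $\int_0^T\langle z,\Gamma z'\rangle dt$. Then $a:=\|Z^0\|_*\leq\|\xi\|_\infty$, and the energy inequality gives $\|\Lambda(z,z')\|_*\leq\sqrt2K\|z\|_*\|z'\|_*$. If $a\leq1/(8K)$, the map $z\mapsto Z^0+\Lambda(z,z)$ is a contraction of the ball of radius $2a$. Its fixed point yields the solution
\begin{equation}\label{fixed}
Z=Z^0+\Lambda(Z,Z),\qquad Y(t)=\E_t\Big[\xi+\int_t^Tg(\Gamma,Z)\,ds\Big].
\end{equation}
Now suppose that the equation has been solved for some $\xi$, and let $\QQ_\xi$ be the measure with drift $2\Gamma Z$. We have $g(\Gamma,Z+z)=g(\Gamma,Z)+\langle2\Gamma Z,z\rangle+g(\Gamma,z)$. Hence adding a solution of (\ref{bsde}) under $\QQ_\xi$, driven by the $\QQ_\xi$-Brownian motion and with terminal value $\eta$, gives a solution for $\xi+\eta$. The contraction argument applies under $\QQ_\xi$ when $\|\eta\|_\infty\leq1/(8K)$. Finitely many such steps reach any bounded terminal value.
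\end{proof}

\begin{definition}
The asymmetric risk-sensitive criterion with sensitivity $\Gamma$ is $\cE_\Gamma[\xi]:=\E[Y(0)]$, $\xi\in\cX$.
\end{definition}

It depends on $\mathbb{G}$ as well as on $\Gamma$. For constant $\Gamma$ and $\xi\in\cX_1$ it is the criterion (\ref{source}), and $\cE_{\gamma\mathrm{I}}=\cE_\gamma$. If the whole path of $\Gamma$ is $\cG_0$-measurable, it is an average of criteria with deterministic sensitivities.

\begin{proposition}\label{prop-basic}
Let $\Gamma$ take values in $\Sym(\alpha,\beta)\subset\Sym(K,K)$.
\begin{enumerate}
\item[(i)] $\cE_\Gamma$ is strictly monotone, preserves constants, is additive for risks that depend on disjoint sets of copies, and is invariant under adapted rotations. It is convex if $\alpha=0$.
\item[(ii)] Writing $\cE^{\QQ}_\gamma$ for (\ref{entropic}) under $\QQ$, we have
\begin{equation}\label{perturb}
\cE^{\QQ_\xi}_{-\alpha}[\eta]\leq\cE_\Gamma[\xi+\eta]-\cE_\Gamma[\xi]\leq\cE^{\QQ_\xi}_{\beta}[\eta],\qquad\xi,\eta\in\cX .
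\end{equation}
In particular $\cE_{-\alpha}\leq\cE_\Gamma\leq\cE_\beta$. If risks $\xi_k$ converge to $\xi\in\cX$ in exponential moments, then $\cE_\Gamma[\xi_k]\to\cE_\Gamma[\xi]$, uniformly over all sensitivities with values in $\Sym(K,K)$.
\item[(iii)] $\cE_\Gamma$ is real analytic on every finite dimensional subspace of $\cX$. Let $\bar\Gamma(t)=\E[\Gamma(t)]$, and let $Z^0$ be the integrand in the martingale representation of $\xi$. If $\|Z^0\|_*\leq1/(8K)$, then
\begin{equation}\label{meanvar}
\Big|\cE_\Gamma[\xi]-\E[\xi]-\E\int_0^Tg(\bar\Gamma,Z^0)\,dt\Big|\leq17K^2\|Z^0\|_*^3 .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Strict monotonicity was shown above, and constants solve the equation. For risks on disjoint sets of copies the processes $Z$ occupy different columns, so the solutions add. For $\xi\circ\Theta$, solve the equation in the filtration generated by $\mathbb{G}$ and the rotated copies. The expected initial value is $\cE_\Gamma[\xi]$, since the rotated copies are independent of $\cG_T$. Martingales of this filtration are $\{\cH_t\}$-martingales, as one checks on products of a functional of the rotated copies and a $\cG_T$-measurable variable. Hence $(Y,ZO^{\intercal},M)$ solves (\ref{bsde}) for $\xi\circ\Theta$. If $\alpha=0$, a convex combination of solutions is a supersolution, and the comparison argument gives convexity.

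(ii) The difference $\hat Y$ of the two solutions solves (\ref{bsde}) under $\QQ_\xi$ with terminal value $\eta$. So $e^{2\beta\hat Y}$ and $e^{-2\alpha\hat Y}$ are $\QQ_\xi$-submartingales. With Jensen's inequality this gives (\ref{perturb}) for $\alpha,\beta>0$, and the other cases follow by a limit. For the continuity, apply H\"older's inequality to $\E_{\QQ_\xi}[e^{2K|\xi_k-\xi|}-1]$ and use the uniform $L^p$ bound on the density.

(iii) The map $\Lambda$ is bounded and bilinear, so the solution of (\ref{fixed}) is analytic in $\xi$ near $0$, as in \cite{KP}. The same argument under $\QQ_\xi$ gives analyticity near any $\xi$. Finally $\|Z+Z^0\|_*\leq3a$ and $\|Z-Z^0\|_*\leq4\sqrt2Ka^2$. Since $Z^0$ is independent of $\Gamma$, (\ref{meanvar}) follows from (\ref{fixed}).
\end{proof}

\section{Characterization of additive criteria}

\subsection{Problem formulation}

\begin{definition}\label{def-axioms}
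A functional $\rho:\cX\to\R$ is called an additive criterion if it satisfies the following axioms.
\begin{enumerate}
\item[(A1)] $\rho[c]=c$ for constants $c$, and $\rho[\xi]\leq\rho[\eta]$ if $\xi\leq\eta$ almost surely.
\item[(A2)] $\rho[\xi+\eta]=\rho[\xi]+\rho[\eta]$ if $\xi$ and $\eta$ depend on disjoint sets of copies.
\item[(A3)] $\rho[\xi\circ\Theta]=\rho[\xi]$ for every adapted rotation $\Theta$.
\item[(A4)] $\rho[\xi_k]\to\rho[\xi]$ if $\xi_k\to\xi$ in exponential moments.
\end{enumerate}
\end{definition}

Axiom (A3) is weaker than law invariance. Axiom (A4) excludes infinite sensitivity: the essential supremum satisfies (A1)--(A3) but not (A4). The axioms imply $\rho[\xi+c]=\rho[\xi]+c$ and $\rho[S_n\xi]=n\rho[\xi]$. By Proposition \ref{prop-basic}, every $\cE_\Gamma$ is an additive criterion. Our aim is the converse.

\begin{lemma}\label{lem-sandwich}
Every additive criterion satisfies $\cE_{-\alpha}\leq\rho\leq\cE_\beta$ for some $\alpha,\beta\geq0$.
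\end{lemma}

\begin{proof}
If no $\beta$ exists, there are risks with $\cE_k[\xi_k]=0<\rho[\xi_k]$ for $k=1,2,\dots$. Replacing $\xi_k$ by $S_n\xi_k$ with $n$ large, we may assume $\rho[\xi_k]\geq1$. Since $\E[e^{2k\xi_k^+}]\leq2$, Jensen's inequality shows that $\xi_k^+\to0$ in exponential moments. But $\rho[\xi_k^+]\geq1$, which contradicts (A4). For the lower bound, apply this to $\xi\mapsto-\rho[-\xi]$.
\end{proof}

\subsection{Smooth risks and simple sensitivities}

A dyadic grid is a partition of $[0,T]$ into $2^k$ equal intervals. Given $r$ and a dyadic grid $s_0<\dots<s_p$, let
\[
X(t):=\big(W^{[r]}(s_l\wedge t)-W^{[r]}(s_{l-1}\wedge t)\big)_{l=1,\dots,p}.
\]
We call $\xi=\phi(X(T))$ a \emph{smooth risk} if $\phi$ is a real trigonometric polynomial that has a power of $2$ as a period in each variable. We then regard $X$ as a process on a torus $\mathbb{T}$. Two smooth risks can be written with the same $X$ and $\mathbb{T}$. The smooth risks with rational coefficients form a countable set $\mathcal{D}$. Every $\xi\in\cX_r$ is the limit in probability of a uniformly bounded sequence in $\mathcal{D}\cap\cX_r$. Hence an additive criterion is determined by its values on $\mathcal{D}$.

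For $t\in[s_{l-1},s_l)$, let $\nabla_t$ be the gradient and $L_t$ one half of the Laplacian in the $l$th block of variables, and put
\[
F_t(G,u):=L_tu+g(G,\nabla_tu).
\]
Let $G\in\Sym(K,K)$, $s_{l-1}\leq t\leq t'\leq s_l$ and $v\in C^\infty(\mathbb{T})$. Denote by $u(t)=\Phi^G_{t,t'}v$ the solution of $\partial_tu+F_t(G,u)=0$ with $u(t')=v$. This is a semilinear heat equation in the $l$th block, with the other variables as parameters. By the maximum principle and translation invariance, the Lipschitz constant of $u(t)$ is at most that of $v$. For every integer Sobolev norm, the product estimate $\|fg\|_{H^k}\leq C(\|f\|_\infty\|g\|_{H^k}+\|g\|_\infty\|f\|_{H^k})$ gives
\[
-\frac{d}{dt}\|u\|_{H^k}^2\leq-\|\nabla_tu\|_{H^k}^2+C\|\nabla_tu\|_{H^k}\|u\|_{H^k}\leq C\|u\|_{H^k}^2 .
\]
Thus the solution exists on the whole interval, is smooth, and satisfies
\begin{equation}\label{pde}
\mathrm{Lip}(\Phi^G_{t,t'}v)\leq\mathrm{Lip}(v),\qquad\|\Phi^G_{t,t'}v\|_{H^k}\leq e^{C(t'-t)}\|v\|_{H^k},
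\end{equation}
where $C$ depends only on $k$, $K$, $\mathbb{T}$ and a bound for $\mathrm{Lip}(v)$. Bounds of this kind are preserved by convex combinations.

Fix an integer $\nu>3+\frac12\dim\mathbb{T}$ and let $H=H^\nu(\mathbb{T})$, with norm $\|\cdot\|$. Let $\kk(x)\in H$ represent evaluation at $x$, so that $\langle\kk(x),u\rangle=u(x)$. The map $\kk:\mathbb{T}\to H$ is of class $C^3$.

\begin{lemma}\label{lem-field}
Let $\xi=\phi(X(T))$ be smooth and $\Gamma$ a sensitivity. Let $u$ be a bounded, c\`adl\`ag, $\mathbb{G}$-adapted process in $H$, essentially bounded in $H^{\nu+2}$, such that
\begin{equation}\label{field}
u(t)=\E\Big[\phi+\int_t^TF_s(\Gamma(s),u(s))\,ds\ \Big|\ \cG_t\Big].
\end{equation}
Then $\cE_\Gamma[\xi]=\E\langle\kk(0),u(0)\rangle$.
\end{lemma}

\begin{proof}
We have $du=-F_t(\Gamma,u)dt+dN$ with a bounded $\mathbb{G}$-martingale $N$. Integrate $Y=\langle\kk(X),u\rangle$ by parts in an orthonormal basis of $H$. The two factors are independent, so their covariation vanishes, and the terms containing $L_t$ cancel. This gives (\ref{bsde}) with $Z(t)=\nabla_tu(t-)(X(t))$ and $dM=\langle\kk(X),dN\rangle$.
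\end{proof}

A sensitivity is called \emph{simple} if $\Omega'$ is finite and both $\cG_t$ and $\Gamma(t)$ are constant on the intervals $[t_j,t_{j+1})$ of a dyadic grid. We may assume that this grid refines $(s_l)$. Then (\ref{field}) is solved by
\begin{equation}\label{recursion}
u(T)=\phi,\qquad u(t)=\Phi^{\Gamma(t_j)}_{t,t_{j+1}}\,\E[u(t_{j+1})\mid\cG_{t_j}],\quad t\in[t_j,t_{j+1}).
\end{equation}
By (\ref{pde}), every Sobolev norm of $u$ is bounded in terms of $\phi$ and $K$ only.

\begin{lemma}\label{lem-compact}
Let $\Gamma^k$ be simple sensitivities with values in $\Sym(\alpha+\frac1k,\beta+\frac1k)$. There is a sensitivity $\Gamma$ with values in $\Sym(\alpha,\beta)$ such that, along a subsequence, $\cE_{\Gamma^k}[\xi]\to\cE_\Gamma[\xi]$ for all $\xi\in\mathcal{D}$.
\end{lemma}

\begin{proof}
For $\xi\in\mathcal{D}$, let $u^{k,\xi}$ be given by (\ref{recursion}). In $H^{\nu+2}$ it is the sum of a bounded martingale and a Lipschitz process, uniformly in $k$. Orthogonality of martingale increments gives
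\[
\E\int_0^{T-\tau}\|u^{k,\xi}(t+\tau)-u^{k,\xi}(t)\|_{H^{\nu+2}}^2dt\leq C\tau .
\]
So $u^{k,\xi}$ is bounded in mean square in $W^{1/4,2}(0,T;H^{\nu+2})\cap L^2(0,T;H^{\nu+4})$. This space embeds compactly in $L^2(0,T;H^{\nu+2})$ \cite[Theorem 2.1]{FG}. The paths of $\Gamma^k$ lie in a bounded set of $L^2$, which we give the weak topology. Hence, along a subsequence, $(\Gamma^k,(u^{k,\xi})_{\xi\in\mathcal{D}})$ converges in law in the countable product of these spaces.

Let $\Omega'$ be this product with the limit law, and let $(\Gamma,(u^\xi))$ be the coordinates. Let $\mathbb{G}$ be the usual augmentation of the filtration generated by their restrictions to $[0,t]$. We take progressively measurable versions, namely the left derivatives of their primitives. The Sobolev bounds persist, and $\Gamma$ takes values in $\Sym(\alpha,\beta)$.

Fix $\xi$, write $u=u^\xi$ and put $\Xi(t)=\phi+\int_t^TF_s(\Gamma(s),u(s))ds$. Since $F$ is affine in $\Gamma$ and the topology for $u$ is strong, $\Xi(t)\in H$ is a bounded continuous function of $(\Gamma,u)$ on the set where the uniform bounds hold. Passing to the limit in (\ref{field}) we get
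\[
\E\Big[\chi\int_t^{t'}(u(s)-\Xi(s))\,ds\Big]=0,\qquad t<t',
\]
for every bounded continuous function $\chi$ of the restrictions to $[0,t]$. By a monotone class argument and continuity in $t$, this holds for all bounded $\cG_t$-measurable $\chi$. Let $\tilde u(t)$ be the c\`adl\`ag version of $\E[\Xi(t)\mid\cG_t]$. Then $\int_0^t(u-\tilde u)ds$ is a continuous martingale of finite variation, so $u=\tilde u$ almost everywhere. Thus $\tilde u$ solves (\ref{field}). Lemma \ref{lem-field} gives $\cE_\Gamma[\xi]=\E\langle\kk(0),\Xi(0)\rangle=\lim\cE_{\Gamma^k}[\xi]$.
\end{proof}

\subsection{An adapted coupling of large samples}

We first construct the rotation for one time step of length $h$. Below, $w$ and $w'$ stand for the increments of the two samples, $z$ and $z'$ for their volatilities, and $b$ and $b'$ for the increments of the extra copies. The rotation does not depend on the increments, and the number $q$ of extra copies does not depend on $N$.

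\begin{lemma}\label{lem-step}
Let $\alpha,\beta,h>0$, $K=\alpha\vee\beta$, $\delta\in(0,1]$, $1\leq m\leq N$ and $q=2m+d$. Let $z,z'\in\R^{d\times N}$, and let $P,P'$ be positive semidefinite $N\times N$ matrices of trace at most one. There is an orthogonal matrix $O$ of order $N+q$, Borel in $(z,z',P,P')$, with the following property. For all $w\in\R^{d\times N}$ and $b\in\R^{d\times q}$, the pair $(w',b')=(w,b)O$ satisfies
\begin{equation}\label{step}
\begin{split}
&\langle z,w\rangle-\langle z',w'\rangle+\frac{\delta}{64Kh}\Big[\langle w,wP\rangle+\langle w',w'P'\rangle-\frac{|w|^2+|w'|^2}{m}\Big]^+\\
&\quad\leq h\max_{G\in\Sym(\alpha,\beta)}\{g(G,z)-g(G,z')\}+4Kh\delta\,(|z|^2+|z'|^2)+\frac{|b|^2}{4\alpha h}+\frac{|b'|^2}{4\beta h}.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Let the columns of $U\in\R^{N\times m}$ be orthonormal eigenvectors for the $m$ largest eigenvalues of $P$, and define $U'$ from $P'$ in the same way. Then $P\leq UU^{\intercal}+\mathrm{I}/m$, so the bracket in (\ref{step}) is at most $|wU|^2+|w'U'|^2$. Split $b=(c_1,b_0,c_2)$ into blocks of $m$, $d$ and $m$ columns. We compose three right multiplications by orthogonal matrices:
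\[
(w,c_1)\mapsto(w_1,c_1'),\qquad(w_1,b_0)\mapsto(w_2,b_0'),\qquad(w_2,c_2)\mapsto(w',c_2').
\]

The first is a rotation by the small angle $\vartheta=\sqrt\delta$. With $y=wU$, put
\[
y_1=y\cos\vartheta+c_1\sin\vartheta,\qquad c_1'=-y\sin\vartheta+c_1\cos\vartheta,\qquad w_1=w+(y_1-y)U^{\intercal}.
\]
Then $y\sin\vartheta=c_1\cos\vartheta-c_1'$, $y_1\sin\vartheta=c_1-c_1'\cos\vartheta$ and $y_1-y=(c_1+c_1')\tan(\vartheta/2)$. The third map is defined in the same way with $U'$. Writing $a_i=|c_i|+|c_i'|$, we obtain
\begin{equation}\label{probe}
|wU|\leq\frac{2a_1}{\vartheta},\qquad|w_1-w|\leq\vartheta a_1,\qquad|w'U'|\leq\frac{2a_2}{\vartheta},\qquad|w'-w_2|\leq\vartheta a_2 .
\end{equation}

For the second map, write $zz^{\intercal}-z'z'^{\intercal}=A_+-A_-$, where $A_\pm$ are the positive and negative parts. The maximum in (\ref{step}) equals $\beta\tr A_++\alpha\tr A_-$. The rows of $(z,A_-^{1/2})$ and of $(z',A_+^{1/2})$ have the same Gram matrix. Hence $(z',A_+^{1/2})=(z,A_-^{1/2})O_0$ for an orthogonal $O_0$. Put $(w_2,b_0')=(w_1,b_0)O_0$. Then
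\begin{equation}\label{match}
\begin{split}
\langle z,w_1\rangle-\langle z',w_2\rangle&=\langle A_+^{1/2},b_0'\rangle-\langle A_-^{1/2},b_0\rangle\\
&\leq h(\beta\tr A_++\alpha\tr A_-)+\frac{|b_0|^2}{4\alpha h}+\frac{|b_0'|^2}{4\beta h}.
\end{split}
\end{equation}
By (\ref{probe}),
\[
|\langle z,w-w_1\rangle|+\frac{\delta|wU|^2}{64Kh}\leq4Kh\delta|z|^2+\frac{a_1^2}{8Kh}\leq4Kh\delta|z|^2+\frac{|c_1|^2}{4\alpha h}+\frac{|c_1'|^2}{4\beta h},
\]
and the analogous bound holds for the third map. Adding these two bounds to (\ref{match}) gives (\ref{step}). The admissible matrices $O$ form a nonempty compact set, with closed graph in $(z,z',P,P')$, so there is a Borel selection.
\end{proof}

For $\xi,\eta\in\cX$ define
\[
D_{\alpha,\beta}(\xi,\eta):=\sup\big\{\cE_\Gamma[\xi]-\cE_\Gamma[\eta]:\ \Gamma\text{ simple with values in }\Sym(\alpha,\beta)\big\}.
\]

\begin{proposition}\label{prop-coupling}
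Let $\xi,\eta\in\cX_r$ and $\alpha,\beta,\lambda,\varepsilon>0$. There are a functional $R\geq0$ of $W^{[r]}$ with $\E[e^{\lambda R}]\leq1+\varepsilon$ and an integer $\ell$ with the following property. For every large $n$ there is an adapted rotation $\Theta$ such that, almost surely,
\begin{equation}\label{coupling}
S_n(\xi-R)-\frac{\zeta}{4\alpha}\leq\Big(S_n(\eta+R)+\frac{\zeta}{4\beta}\Big)\circ\Theta+nD_{\alpha,\beta}(\xi,\eta).
\end{equation}
Here $\zeta$ is a chi-square variable with $\ell$ degrees of freedom that depends on finitely many copies, all with index greater than $nr$.
\end{proposition}

\begin{proof}
Let $\xi',\eta'\in\cX_r$ be smooth approximations of $\xi,\eta$. By Proposition \ref{prop-basic}(ii), the quantity $|\xi-\xi'|+|\eta-\eta'|+|D_{\alpha,\beta}(\xi,\eta)-D_{\alpha,\beta}(\xi',\eta')|$ can be made arbitrarily small in exponential moments. It can be added to $R$. So we assume that $\xi=\phi(X(T))$ and $\eta=\psi(X(T))$ are smooth. Take a fine dyadic grid $t_j=jh$, $0\leq j\leq J$, and put
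\[
\delta=h^{1/3},\qquad m=J,\qquad q=2m+d,\qquad N=nr,\qquad n\geq J.
\]
Constants $C$ may change from line to line, but do not depend on $J$, $j$ or $n$.

\emph{Step 1. The sets of value functions.} Operators act on pairs $f=(u,v)\in H\times H$ componentwise. Define $\cC_J^0=\{(\phi,\psi)\}$ and
\[
\cC_j^0=\mathrm{conv}\big\{\Phi^G_{t_j,t_{j+1}}f:\ f\in\cC_{j+1}^0,\ G\in\Sym(\alpha,\beta)\big\},
\]
and let $\cC_j$ be the closure of $\cC_j^0$. By (\ref{pde}) these sets are bounded in every Sobolev norm, uniformly in $j$ and $J$. Read the weights of the successive convex combinations as transition probabilities on a finite tree. By (\ref{recursion}), each $(u,v)\in\cC_0^0$ then satisfies $u(0)=\cE_\Gamma[\xi]$ and $v(0)=\cE_\Gamma[\eta]$ for one simple $\Gamma$. Hence
\begin{equation}\label{initial}
u(0)-v(0)\leq D_{\alpha,\beta}(\xi,\eta),\qquad(u,v)\in\cC_0 .
\end{equation}
Moreover,
\begin{equation}\label{tangent}
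\mathrm{dist}\big(f+hF_{t_j}(G,f),\,\cC_j\big)\leq Ch^2,\qquad f\in\cC_{j+1},\ G\in\Sym(\alpha,\beta).
\end{equation}
For $f\in\cC^0_{j+1}$ this is Taylor's formula in time. It extends to the closure because, by interpolation, $F_{t_j}(G,\cdot)$ is continuous in $H$ on bounded sets of $H^{\nu+4}$.

For $\pi\in H\times H$ put
\[
V_j(\pi):=\max_{f\in\cC_j}\Big\{\langle\pi,f\rangle-\frac{\delta n}{2}\|f\|^2\Big\}.
\]
The maximizer $f$ is the projection of $\pi/(\delta n)$ on $\cC_j$, so it is continuous in $\pi$. At any $f'\in\cC_j$ the maximized function is at most $V_j(\pi)-\frac{\delta n}{2}\|f'-f\|^2$. Therefore
\begin{equation}\label{smoothV}
V_j(\pi')\leq V_j(\pi)+\langle\pi'-\pi,f\rangle+\frac{\|\pi'-\pi\|^2}{2\delta n}.
\end{equation}

\emph{Step 2. Linearized empirical measures.} Define $H$-valued functionals of $W^{[r]}$ by $\kk_0=\kk(0)$ and
\[
\kk_{j+1}=\kk_j+hL_{t_j}\kk(X(t_j))+\nabla_{t_j}\kk(X(t_j))\cdot\big(W^{[r]}(t_{j+1})-W^{[r]}(t_j)\big),
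\]
and put $\ee=\max_j\|\kk_j-\kk(X(t_j))\|$. By It\^o's formula, $\kk_j-\kk(X(t_j))$ is the sum of a time integral and a stochastic integral. Their integrands are uniformly bounded and have mean square at most $Ch$. Doob's inequality gives $\E[\ee^2]\leq Ch$. All exponential moments of $\ee$ are bounded uniformly in $J$, since the stochastic integral has bounded quadratic variation. Thus $\ee\to0$ in exponential moments as $J\to\infty$.

We shall rotate the first $N+q$ copies, using on $(t_j,t_{j+1}]$ a matrix $O_j$ determined by these copies up to time $t_j$. Put
\[
\mu_j=\big(S_n\kk(X(t_j)),\,-(S_n\kk(X(t_j)))\circ\Theta\big),\qquad\pi_j=\big(S_n\kk_j,\,-(S_n\kk_j)\circ\Theta\big).
\]
These involve only $O_0,\dots,O_{j-1}$ and are known at time $t_j$. With $\bar\ee=S_n\ee+(S_n\ee)\circ\Theta$ we have
\begin{equation}\label{mupi}
\|\mu_j\|\leq Cn,\qquad\|\pi_j-\mu_j\|\leq\bar\ee .
\end{equation}

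\emph{Step 3. The choice of $O_j$.} Let $f=(u,v)\in\cC_{j+1}$ be the maximizer for $V_{j+1}(\pi_j)$. It is known at time $t_j$. Let $z\in\R^{d\times N}$ consist of the matrices $\nabla_{t_j}u(X(t_j))$ evaluated at the $n$ blocks of $r$ copies. Let $z'$ consist of the matrices $\nabla_{t_j}v(X(t_j))$ evaluated at the $n$ rotated blocks. Then $|z|^2+|z'|^2\leq Cn$. Let $(w,b)$ be the increment of $W^{[N+q]}$ on $[t_j,t_{j+1}]$, and let $(w',b')=(w,b)O_j$. Whatever $O_j$ is,
\[
\langle\pi_{j+1}-\pi_j,f\rangle=h\langle\mu_j,L_{t_j}f\rangle+\langle z,w\rangle-\langle z',w'\rangle .
\]
The first component of $\pi_{j+1}-\pi_j$ is $\sum_{i\leq d,\,a\leq N}w_{ia}x_{ia}$ plus a term of norm at most $Cnh$. The vectors $x_{ia}\in H$ are known at time $t_j$ and satisfy $\|x_{ia}\|\leq C$. The matrix $\tilde P=(\sum_i\langle x_{ia},x_{ia'}\rangle)_{a,a'}$ is a sum of $d$ Gram matrices and has trace at most $Cn$, and $\|\sum w_{ia}x_{ia}\|^2\leq d\langle w,w\tilde P\rangle$. The second component is treated in the same way. After normalization we obtain positive semidefinite $P,P'$ of trace at most one, known at time $t_j$, with
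\[
\|\pi_{j+1}-\pi_j\|^2\leq Cn^2h^2+Cn\big(\langle w,wP\rangle+\langle w',w'P'\rangle\big).
\]
We take for $O_j$ the matrix of Lemma \ref{lem-step} for $(z,z',P,P')$. This defines $\Theta$ recursively.

By (\ref{smoothV}),
\begin{equation}\label{upper}
\begin{split}
V_{j+1}(\pi_{j+1})\leq{}&V_{j+1}(\pi_j)+h\langle\mu_j,L_{t_j}f\rangle+\langle z,w\rangle-\langle z',w'\rangle\\
&+\frac{Cnh^2}{\delta}+\frac{C}{\delta}\big(\langle w,wP\rangle+\langle w',w'P'\rangle\big).
\end{split}
\end{equation}
Next, test $V_j(\pi_j)$ with the point of $\cC_j$ supplied by (\ref{tangent}). Its squared norm differs from $\|f\|^2$ by at most $Ch$. Also $\langle\mu_j,F_{t_j}(G,f)\rangle=\langle\mu_j,L_{t_j}f\rangle+g(G,z)-g(G,z')$. Using (\ref{mupi}) and maximizing over $G$, we find
\begin{equation}\label{lower}
V_j(\pi_j)\geq V_{j+1}(\pi_j)+h\langle\mu_j,L_{t_j}f\rangle+h\max_{G\in\Sym(\alpha,\beta)}\{g(G,z)-g(G,z')\}-Ch(\bar\ee+\delta n).
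\end{equation}
Since $h=\delta^3$, the coefficient $C/\delta$ in (\ref{upper}) is at most $\delta/(64Kh)$ for large $J$. Moreover $1/(\delta m)=\delta^2/T$. Subtracting (\ref{lower}) from (\ref{upper}) and applying (\ref{step}), we obtain
\begin{equation}\label{onestep}
V_{j+1}(\pi_{j+1})-V_j(\pi_j)\leq Ch(\bar\ee+\delta n)+C\delta\,(|w|^2+|w'|^2)+\frac{|b|^2}{4\alpha h}+\frac{|b'|^2}{4\beta h}.
\end{equation}

\emph{Step 4. Summation.} By (\ref{initial}) and (\ref{mupi}),
\[
V_0(\pi_0)\leq nD_{\alpha,\beta}(\xi,\eta),\qquad V_J(\pi_J)\geq S_n\xi-(S_n\eta)\circ\Theta-C(\bar\ee+\delta n).
\]
Let $\zeta$ be the sum of $|b|^2/h$ over the $J$ steps. It is chi-square with $\ell=Jdq$ degrees of freedom. Summing (\ref{onestep}) gives (\ref{coupling}) with
\[
R=C\Big(\ee+\delta+\delta\sum_{j<J}|W^{[r]}(t_{j+1})-W^{[r]}(t_j)|^2\Big).
\]
The last sum is $h$ times a chi-square variable with $Jdr$ degrees of freedom. Hence $R\to0$ in exponential moments as $J\to\infty$, and it remains to fix $J$ large.
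\end{proof}

\subsection{The representation theorem}

\begin{lemma}\label{lem-key}
Let $\rho$ be an additive criterion with $\cE_{-\alpha_0}\leq\rho\leq\cE_{\beta_0}$, and let $\alpha>\alpha_0\geq0$, $\beta>\beta_0\geq0$. Then $\rho[\xi]-\rho[\eta]\leq D_{\alpha,\beta}(\xi,\eta)$ for all $\xi,\eta\in\cX$.
\end{lemma}

\begin{proof}
In (\ref{coupling}), $\xi$ and $\eta$ are bounded, while $R$ and $\zeta$ are nonnegative. So the inequality remains true when $R$, $\zeta/(4\alpha)$ and $\zeta/(4\beta)$ are truncated at a sufficiently high level $c$, depending on $n$. All terms then belong to $\cX$. By (A1)--(A3) and the bounds on $\rho$,
\[
n\rho[\xi-R\wedge c]+\cE_{-\alpha_0}\Big[-\frac{\zeta}{4\alpha}\Big]\leq n\rho[\eta+R\wedge c]+\cE_{\beta_0}\Big[\frac{\zeta}{4\beta}\Big]+nD_{\alpha,\beta}(\xi,\eta).
\]
The terms containing $\zeta$ do not depend on $n$. They are finite because $\E[e^{s\zeta}]<\infty$ for $s<1/2$. Dividing by $n$ and letting $n\to\infty$, we get
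\[
\inf_{c>0}\rho[\xi-R\wedge c]\leq\sup_{c>0}\rho[\eta+R\wedge c]+D_{\alpha,\beta}(\xi,\eta).
\]
Apply this with $\lambda=k$ and $\varepsilon=1/k$. The resulting $R_k$ satisfy $R_k\wedge c_k\to0$ in exponential moments for any $c_k>0$, and (A4) gives the claim.
\end{proof}

\begin{theorem}\label{thm-rep}
A functional $\rho:\cX\to\R$ satisfies (A1)--(A4) if and only if $\rho=\cE_\Gamma$ for some sensitivity $\Gamma$. In this case, for $\alpha,\beta\geq0$, one can take $\Gamma$ with values in $\Sym(\alpha,\beta)$ if and only if $\cE_{-\alpha}\leq\rho\leq\cE_\beta$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop-basic} and Lemma \ref{lem-sandwich}, it suffices to represent an additive criterion with $\cE_{-\alpha}\leq\rho\leq\cE_\beta$ by a sensitivity with values in $\Sym(\alpha,\beta)$. Enumerate $\mathcal{D}=\{\xi_1,\xi_2,\dots\}$. Let $B_k\subset\R^k$ be the set of vectors $(\cE_\Gamma[\xi_i])_{i\leq k}$, where $\Gamma$ is simple with values in $\Sym(\alpha+\frac1k,\beta+\frac1k)$. This set is bounded. It is convex, because one can choose between two sensitivities at random at time $0$.

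Suppose that $(\rho[\xi_i])_{i\leq k}$ is not in the closure of $B_k$. It is then strictly separated from $B_k$ by a vector with rational entries, hence by one with integer entries $n_i$:
\[
\sum_in_i\rho[\xi_i]>\sup_{y\in B_k}\sum_in_iy_i .
\]
Let $\xi$ be the sum over $i$ of $n_i^+$ repetitions of $\xi_i$, all on disjoint sets of copies. Define $\eta$ in the same way with $n_i^-$. By (A2) and (A3), the last inequality reads $\rho[\xi]-\rho[\eta]>D_{\alpha+1/k,\beta+1/k}(\xi,\eta)$. This contradicts Lemma \ref{lem-key}.

So there are simple $\Gamma^k$ with values in $\Sym(\alpha+\frac1k,\beta+\frac1k)$ such that $\cE_{\Gamma^k}\to\rho$ on $\mathcal{D}$. Lemma \ref{lem-compact} gives $\Gamma$ with $\cE_\Gamma=\rho$ on $\mathcal{D}$, and hence on $\cX$.
\end{proof}

The theorem and Proposition \ref{prop-basic} have the following consequences.

\begin{corollary}
Let $\rho$ be an additive criterion.
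\begin{enumerate}
\item[(i)] If $\rho$ is risk averse, that is, $\rho\geq\E$, then $\rho$ is convex.
\item[(ii)] There is a bounded deterministic function $\bar\Gamma$ such that, for every $\xi\in\cX$ with martingale integrand $Z^0$,
\[
\rho[\varepsilon\xi]=\varepsilon\E[\xi]+\varepsilon^2\,\E\int_0^Tg(\bar\Gamma(t),Z^0(t))\,dt+O(\varepsilon^3).
\]
\end{enumerate}
\end{corollary}

\begin{remark}
For $\xi\in\cX_1$ and $\bar\Gamma=\mathrm{diag}\{\gamma_1,\dots,\gamma_d\}$, the coefficient of $\varepsilon^2$ is $\sum_i\gamma_i\mathrm{D}_i[\xi]$, where $\mathrm{D}_i[\xi]=\E\int_0^T|Z^0_i|^2dt$ is the variance decomposition of \cite{HJXX}.
\end{remark}

\subsection{Uniqueness of the representation}

For a bounded process $x$ on $\Omega'$ put $\cI x(t)=\E[\int_t^Tx(s)ds\mid\cG_t]$. The following is a time-integrated form of a notion of Hoover and Keisler \cite{HK}.

\begin{definition}
A nested expression is a formula built from the processes $\varphi(t,\Gamma(t))$, with $\varphi$ bounded and Borel, by finitely many sums, products and applications of $\cI$. Two sensitivities have the same adapted distribution if they give the same value to $\E\int_0^Tx(t)dt$ for every nested expression $x$.
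\end{definition}

The expressions $\varphi_1\cI(\varphi_2\cI(\cdots))$ determine the law of the path of $\Gamma$ in $L^2$. Products of conditional expectations record in addition when information about $\Gamma$ arrives.

\begin{theorem}\label{thm-unique}
Let $\Gamma$ and $\Gamma'$ be sensitivities, possibly on different spaces.
\begin{enumerate}
\item[(i)] If they have the same adapted distribution, then $\cE_\Gamma=\cE_{\Gamma'}$.
\item[(ii)] If $\cE_\Gamma=\cE_{\Gamma'}$, then $\Gamma(t)$ and $\Gamma'(t)$ have the same law for almost every $t$. If moreover $\Gamma$ is a nonzero matrix $dt\otimes d\PP'$-almost everywhere, then they have the same adapted distribution.
\end{enumerate}
\end{theorem}

\begin{proof}
We use an expansion in binary trees, of the kind used for cumulants in \cite{FGR}. Let $\mathcal{T}$ be the smallest family of expressions that contains $1$ and contains $\cI(\chi\Gamma_{ii'}yy')$ whenever $y,y'\in\mathcal{T}$, $i,i'\leq d$ and $\chi$ is a bounded Borel function of time. An element of $\mathcal{T}$ is a binary tree whose internal nodes $v$ carry labels $(\chi_v,i_v,i_v')$.

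(i) Let $\xi$ be smooth. By (\ref{fixed}), the coefficients of $\varepsilon^k$ in the solution for $\varepsilon\xi$ satisfy
\[
Y^{(1)}(t)=\E_t[\xi],\qquad Y^{(k)}(t)=\E_t\int_t^T\sum_{0<l<k}\langle Z^{(l)},\Gamma Z^{(k-l)}\rangle ds,\quad k\geq2 .
\]
For each character $e$ of $\mathbb{T}$ there is a positive deterministic function $c$ such that $e(X(t))/c(t)$ is a martingale. By independence,
\[
\E_t\int_t^T\chi\Gamma_{ii'}yy'\,e(X)\,ds=\frac{e(X(t))}{c(t)}\,\cI(c\chi\Gamma_{ii'}yy')(t).
\]
By induction, $Y^{(k)}$ and the entries of $Z^{(k)}$ are finite sums of terms $\chi(t)y(t)e(X(t))$ with $y\in\mathcal{T}$, given by the same formulas for every sensitivity. So the analytic functions $\varepsilon\mapsto\cE_\Gamma[\varepsilon\xi]$ and $\varepsilon\mapsto\cE_{\Gamma'}[\varepsilon\xi]$ have the same Taylor series at $0$. They therefore agree on $\R$.

(ii) \emph{Step 1. The criterion determines $\E[y(0)]$ for every $y\in\mathcal{T}$.} This number is multilinear in the $\chi_v$ and is bounded by $\prod_vK\|\chi_v\|_{L^1}$. Approximate the $\chi_v$ by step functions and expand on a grid of mesh $h$. The terms in which two nodes share an interval contribute $O(h)$. A term vanishes if the interval of some node precedes that of its parent. So we may assume that $\chi_v=\mathbf{1}_{I_v}$, with disjoint intervals $I_v$, each later than the interval of its parent.

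Give each internal node $v$ its own copy $W^v$. Let $\tau_v$ be the first time at which the increment of $W^v$ from the left end of $I_v$ reaches norm $c$. Attach the bounded factor $\int_{I_v}\mathbf{1}_{\{s\leq\tau_v\}}dW^v_{i_v}$ to one leaf of the left subtree of $v$, and the factor $\int_{I_v}\mathbf{1}_{\{s\leq\tau_v\}}dW^v_{i'_v}$ to one leaf of its right subtree. Let $\xi_l$ be the product of the factors attached to the leaf $l$. For a nonempty set $S$ of leaves, let $(Y^S,Z^S)$ be the coefficient of $\prod_{l\in S}\varepsilon_l$ in the solution for $\sum_l\varepsilon_l\xi_l$. Then $Y^{\{l\}}(t)=\E_t[\xi_l]$, and for $|S|\geq2$,
\[
Y^S(t)=\E_t\int_t^T\sum_{\emptyset\neq S'\subsetneq S}\langle Z^{S'},\Gamma Z^{S\setminus S'}\rangle ds .
\]

Let $t$ lie in the interior of no $I_v$. Call $S$ a cluster at $t$ if it is the leaf set of a maximal subtree all of whose intervals lie after $t$, a single leaf being a subtree. We claim that $Y^S(t)=0$ unless $S$ is a cluster, in which case
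\[
Y^S(t)=2^{|S|-1}\,y^S(t)\,\Pi^S .
\]
Here $y^S$ is the element of $\mathcal{T}$ given by the subtree with weights $\mathbf{1}_{I_v}(s)\PP(s\leq\tau_v)$. The variable $\Pi^S$ is the product of the factors attached to leaves of $S$ by nodes outside the subtree, and it is $\cF_t$-measurable.

The claim holds at $T$. Between the intervals all $Z^S$ vanish, so it propagates backward there. Now consider $I_v$, and let $S',S''$ be the leaf sets of the two subtrees of $v$. Among the nonzero values at the right end of $I_v$, only those of $Y^{S'}$ and $Y^{S''}$ depend on Brownian increments in $I_v$. By induction on $|S|$, on $I_v$ only $Z^{S'}$, $Z^{S''}$ and $Z^{S'\cup S''}$ can be nonzero. The only nonzero generator is thus that of $S=S'\cup S''$, and it equals
\[
2^{|S|-1}\,\mathbf{1}_{\{s\leq\tau_v\}}\,\Gamma_{i_vi_v'}\,y^{S'}y^{S''}\,\Pi^S .
\]
At the left end of $I_v$, $Y^{S'}$ and $Y^{S''}$ vanish because the two factors are centered, and $Y^S$ has the stated form. This proves the claim. Take $t=0$ and let $S$ be the set of all leaves. Then $2^{|S|-1}\E[y^S(0)]$ is a mixed derivative of $\cE_\Gamma[\sum_l\varepsilon_l\xi_l]$ at $0$. Letting $c\to\infty$ completes the step.

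\emph{Step 2. From trees to nested expressions.} Combine the two sensitivities into one, again denoted by $\Gamma$, by choosing between them with a $\cG_0$-measurable fair sign $\sigma$. In $L^2(dt\otimes d\PP')$, let $\mathcal{A}$ be the set of bounded elements of the closed span of the processes $\chi\Gamma_{ii'}yy'$. Let $\mathcal{Y}$ be the set of bounded elements of the closed span of the processes $\chi y$. Here $y,y'\in\mathcal{T}$. By Step 1,
\begin{equation}\label{sign}
\E\Big[\sigma\int_0^Tx(t)\,dt\Big]=0,\qquad x\in\mathcal{A}.
\end{equation}
Approximating one factor at a time gives $\Gamma_{ii'}\mathcal{Y}\mathcal{Y}\subset\mathcal{A}$. Since $\cI$ is bounded on $L^2$, we also have $\cI\mathcal{A}\subset\mathcal{Y}$. For an adapted $x$ and a grid with intervals $I_j$ of length $h$, the processes $h^{-1}\sum_j\mathbf{1}_{I_j}\cI(\mathbf{1}_{I_{j+1}}x)$ converge to $x$ in $L^2$ as $h\to0$. Hence $\mathcal{A}\subset\mathcal{Y}$.

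Iterating these inclusions, we get $\chi\,p(\Gamma)\mathcal{Y}\mathcal{Y}\subset\mathcal{A}$ for every polynomial $p$ in the entries with $p(0)=0$. By approximation,
\[
\varphi(t,\Gamma)\mathbf{1}_{\{\Gamma\neq0\}}\mathcal{Y}\mathcal{Y}\subset\mathcal{A}
\]
for every bounded Borel $\varphi$. Since $1\in\mathcal{Y}$, (\ref{sign}) gives the equality of the laws at almost every time. In particular, if one of the two sensitivities is almost everywhere nonzero, so is the other. In that case $\mathcal{A}=\mathcal{Y}$ is an algebra that contains all $\varphi(t,\Gamma)$ and is stable under $\cI$. It contains all nested expressions, and (\ref{sign}) finishes the proof.
\end{proof}

\begin{example}
Let $d=1$ and $T=2$. Let $\Gamma=1$ on $[0,1)$ and $\Gamma=\kappa$ on $[1,2]$, where $\kappa$ is uniform on $\{1,2\}$ and is revealed at a fixed time $s\in[0,1]$. With $x=\mathbf{1}_{[1,2]}\Gamma$,
\[
\E\int_0^1(\cI x)^2dt=\frac52-\frac s4,\qquad2\,\E\int_0^2x\,\cI x\,dt=\frac52 .
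\]
By Theorem \ref{thm-unique}, different values of $s$ give different criteria, although the law of $\Gamma$ is the same. For any sensitivity whose path is known at time $0$, the two expectations are equal. So for $s>0$ the criterion is not an average of criteria with uniformly bounded deterministic sensitivities. If we take $\Gamma=0$ on $[0,1)$ instead, the criterion no longer depends on $s$. Hence the nonvanishing condition in Theorem \ref{thm-unique}(ii) cannot be dropped.
\end{example}

\section{Applications to filtration consistency and large samples}

Following \cite{CHMP}, we call $\rho$ \emph{filtration consistent} if for every $\xi\in\cX$ and $t\in[0,T]$ there is an $\cF_t$-measurable $\xi_t\in\cX$ such that $\rho[\mathbf{1}_A\xi]=\rho[\mathbf{1}_A\xi_t]$ whenever $A\in\cF_t$ and $\mathbf{1}_A\in\cX$.

We need a short-time expansion. Let $f\in C_b^2(\R^{d\times r})$ and $\eta=f(W^{[r]}(t+h)-W^{[r]}(t))$. Its integrand vanishes outside $[t,t+h]$. It satisfies $\|Z^0\|_*\leq C\sqrt h$, and $\E|Z^0(s)-\nabla f(0)|\leq C\sqrt h$ on this interval. So (\ref{meanvar}) gives
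\begin{equation}\label{short}
\cE_\Gamma[\eta]=\E[\eta]+\int_t^{t+h}g(\bar\Gamma(s),\nabla f(0))\,ds+O(h^{3/2}),
\end{equation}
uniformly in $t$ and over bounded sets of $C_b^2$.

\begin{theorem}\label{thm-consistent}
An additive criterion $\rho=\cE_\Gamma$ is filtration consistent if and only if $\Gamma=\bar\Gamma$ almost everywhere, that is, $\Gamma$ is deterministic.
\end{theorem}

\begin{proof}
For deterministic $\Gamma$ take $\xi_t=Y(t)$. Conversely, let $\rho$ be filtration consistent. We first note two facts.

(a) If $\xi\leq\eta$ on an event $A$ as in the definition, then $\xi_t\leq\eta_t$ on $A$. Indeed, $B=A\cap\{\xi_t>\eta_t\}$ satisfies $\rho[\mathbf{1}_B\xi_t]\leq\rho[\mathbf{1}_B\eta_t]$, so $\PP(B)=0$ by strict monotonicity. In particular $\xi_t$ is unique.

(b) If $\eta$ depends only on increments after $t$, then $\eta_t=\rho[\eta]$. To see this, choose $r$ with $\eta,\eta_t\in\cX_r$. Let $\Theta$ exchange the increments of the first two blocks of $r$ copies during $[0,t]$. Then $\eta\circ\Theta=\eta$, so (A3) and uniqueness give $\eta_t\circ\Theta=\eta_t$. These two variables are independent, so $\eta_t$ is constant.

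Let $\xi=\phi(X(T))$ be smooth. Take a fine dyadic grid $(t_j)_{j\leq J}$ of mesh $h$, and let $G_j$ be the average of $\bar\Gamma$ over $[t_j,t_{j+1}]$. Put $u_J=\phi$, $u_j=\Phi^{G_j}_{t_j,t_{j+1}}u_{j+1}$ and $\xi^j=u_j(X(t_j))$. For $x\in\mathbb{T}$ let $\eta^x=u_{j+1}(x+X(t_{j+1})-X(t_j))$. By (\ref{short}), (\ref{pde}) and Taylor's formula, $|\rho[\eta^x]-u_j(x)|\leq Ch^{3/2}$. On the event that $X(t_j)$ is within $\varepsilon$ of $x$, we have $|\xi^{j+1}-\eta^x|\leq C\varepsilon$. Apply (a) and (b) to $\eta^x\pm C\varepsilon$, cover $\mathbb{T}$ by finitely many such balls and let $\varepsilon\to0$. This gives $|(\xi^{j+1})_{t_j}-\xi^j|\leq Ch^{3/2}$, and therefore $|\rho[\xi^{j+1}]-\rho[\xi^j]|\leq Ch^{3/2}$. Summing over $j$, we get $|\rho[\xi]-u_0(0)|\leq C\sqrt h$.

The same estimate, with the same $u_0$, holds for the filtration consistent criterion $\cE_{\bar\Gamma}$. Hence $\rho=\cE_{\bar\Gamma}$, and Theorem \ref{thm-unique}(ii) gives $\Gamma=\bar\Gamma$.
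\end{proof}

Call $\rho$ \emph{stationary} if $\rho[f(W^1(t+h)-W^1(t))]$ does not depend on $t$, for all $h$ and $f\in C_b^2(\R^d)$.

\begin{corollary}\label{cor-source}
An additive criterion is filtration consistent, stationary and risk averse if and only if it equals $\cE_\Gamma$ for a constant matrix $\Gamma\geq0$. This matrix is unique. It is diagonal if and only if the criterion is unchanged when the sign of any one source is reversed.
\end{corollary}

\begin{proof}
A constant $\Gamma\geq0$ gives the three properties. Conversely, Theorems \ref{thm-rep} and \ref{thm-consistent} give a deterministic $\Gamma(t)\geq0$. By (\ref{short}), $h^{-1}(\rho[\eta]-\E[\eta])\to g(\Gamma(t),\nabla f(0))$ at every Lebesgue point $t$. So $\rho$ determines $\Gamma$, and stationarity makes it constant. Invariance under sign reversals means that $g(\Gamma,z)$ is even in each row of $z$, which means that $\Gamma$ is diagonal.
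\end{proof}

We now turn to large samples. In the static theory, dominance of sums of independent repetitions is governed by the criteria (\ref{entropic}) \cite{AN,Fritz}. When couplings must respect time and sources, the criteria $\cE_\Gamma$ take their place.

\begin{theorem}\label{thm-dom}
For $\xi,\eta\in\cX_r$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\cE_\Gamma[\xi]\leq\cE_\Gamma[\eta]$ for every sensitivity $\Gamma$.
\item[(ii)] There are adapted rotations $\Theta_n$, which may involve more than $nr$ copies, such that for every $\varepsilon>0$,
\[
\lim_{n\to\infty}\frac1n\log\PP\big(S_n\xi>(S_n\eta)\circ\Theta_n+\varepsilon n\big)=-\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i) and fix an integer $k\geq1$. Apply Proposition \ref{prop-coupling} with $\alpha=\beta=\lambda=2k$ and $\varepsilon=1$. Since $D_{\alpha,\beta}(\xi,\eta)\leq0$, the Cauchy--Schwarz inequality gives, for all large $n$,
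\[
\E\big[e^{k(S_n\xi-(S_n\eta)\circ\Theta)}\big]\leq\E\big[e^{2kS_nR+\zeta/4}\big]\leq2^n\,\E[e^{\zeta/4}]\leq3^n .
\]
Let $k=k(n)$ tend to infinity slowly enough that this bound holds. The probability in (ii) is then at most $3^ne^{-k(n)\varepsilon n}$.

Assume (ii). By Lemma \ref{lem-key} applied to $\rho=\cE_\Gamma$, it suffices to prove (i) for simple $\Gamma$. Let $\QQ_n$ be the measure $\QQ_{(S_n\eta)\circ\Theta_n}$. Its density is the product of the densities of $\QQ_\eta$ evaluated at the $n$ rotated blocks. Given the point of the finite set $\Omega'$, these factors are independent and identically distributed, with a finite moment of some order $p>1$. Hence $\QQ_n(B)\leq C^n\PP(B)^{1-1/p}$ for every event $B$. Let $B_n$ be the event in (ii) and $c=\|\xi\|_\infty+\|\eta\|_\infty$. Then $S_n\xi\leq(S_n\eta)\circ\Theta_n+\varepsilon n+cn\mathbf{1}_{B_n}$, and (\ref{perturb}) yields
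\[
n\cE_\Gamma[\xi]\leq n\cE_\Gamma[\eta]+\varepsilon n+\frac{1}{2K}\log\big(1+e^{2Kcn}\QQ_n(B_n)\big).
\]
The last term tends to zero. Divide by $n$, let $n\to\infty$ and then let $\varepsilon\to0$.
\end{proof}

\end{document}
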